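\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic,url}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{An Adversarial Workload Is No Harder than One Job: Optimal Competitive Ratios for Unit Tasks in Green Data Centers under Markov Weather}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A green data center knows neither its future jobs nor its future renewable supply. We show that the first uncertainty need not add anything to the competitive ratio caused by the second. In our model, jobs consist of unit tasks that are paid for individually and may wait until their deadlines. The workload is adversarial. The convex energy cost of each time slot is drawn according to the state of a known, observable, finite Markov chain. We give a deterministic algorithm that is $(1+\lambda)$-competitive in net profit against an optimum that knows all jobs and all weather, where $\lambda$ is an explicit parameter of the chain. For every chain this is optimal in the worst case over cost distributions: no randomized algorithm does better, even on one job announced in advance. For independent slots the ratio is $2$, so the classical prophet inequality survives when the items themselves arrive online and adversarially. We also determine the optimal ratio within an additive $1$ under periodic exact forecasts and oblivious workloads, and within an additive $2$ for one-slot jobs of different widths. If jobs can have slot-dependent conflicts, no constant ratio is possible even under constant weather.
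\end{abstract}

\section{Introduction}

A \emph{green data center} runs on free but intermittent \emph{green energy} and buys \emph{brown energy} from the grid to cover any shortfall. Its \emph{net profit} is what clients pay minus what the grid charges. Delaying a job may let it run on sunshine. But the sunshine may fail to come, and if it does come, newer jobs may be competing for it.

Wang, Zhang, Yang and Li~\cite{WangZYL15} identified these two uncertainties, about jobs and about energy, as the core of the scheduling problem. They asked for guarantees that assume nothing about the workload, since workloads resist statistical modeling. For identical jobs they proposed a randomized algorithm, Random-Fit, and stated a competitive ratio of $1.25$. Their analysis considers two neighboring slots whose green supply is visible when a job is placed. It therefore leaves the second uncertainty open.

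If the supply is adversarial too, no constant ratio exists. A single job then faces the online search problem, whose ratio grows with the range of possible profits~\cite{ElYanivFKT01}. Weather, however, can be modeled. We keep the workload adversarial, let the weather follow an arbitrary Markov chain, and ask: \emph{How much does it cost to be ignorant of the workload, on top of being ignorant of the weather?}

For jobs made of separately paid unit tasks, the optimal competitive ratio does not increase at all. Our results are as follows.

\begin{enumerate}
\item For each finite weather chain $X$ there is an explicit number $\lambda(X)$ such that one deterministic algorithm, Price-Fit, is $(1+\lambda(X))$-competitive on every workload chosen independently of the weather. In the worst case over cost distributions driven by $X$, one known job already forces this ratio on every randomized algorithm. The same holds, with a conditional version of $\lambda$, for workloads that react to past weather (Theorems~\ref{thm:lower} and~\ref{thm:main}).

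\item For every chain, Price-Fit earns at least half as much as the best policy that knows the workload in advance but not the weather (Theorem~\ref{thm:main}).

\item With periodic exact forecasts, an unknown oblivious workload adds at most $1$ to the optimal ratio. With one-slot jobs of different widths and no forecast, it adds at most $2$ (Theorems~\ref{thm:forecast} and~\ref{thm:width}).

\item Some restriction on how jobs interact is necessary. With slot-dependent conflicts among $n$ unit jobs, the ratio is $\Omega(\sqrt{\log n})$ under constant weather (Theorem~\ref{thm:conflict}).
\end{enumerate}

The idea behind Price-Fit is to give each task, on arrival, a table of reservation prices that is never revised. The table is computed from what the task would add to each future slot \emph{if all earlier tasks were still waiting}. These marginal contributions do not depend on later jobs. They add up to a bound on the offline optimum, and whichever tasks really are waiting can collect theirs simultaneously.

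\subsection{Problem formulation}

We write $z^+=\max\{z,0\}$ and $[i]=\{1,\dots,i\}$.

\paragraph*{Machine resources}
There are $M$ machines and $T\ge2$ time slots. A machine runs at most one unit task per slot. Energy cannot be stored.

\paragraph*{Job requests}
A job $j$ has a release time $r_j$ and a deadline $d_j\le T$. It consists of finitely many unit \emph{tasks}. Each task may be run once, in any slot of $[r_j,d_j]$, and at most $m_j$ tasks of the job may share a slot. The scheduler learns everything about $j$ at time $r_j$. We number tasks in order of release, and a task inherits the data of its job.

\paragraph*{Time-sensitive revenue}
Task $i$ pays $v_i(t)$ if it runs in slot $t$. The function $v_i$ is arbitrary and may differ from job to job.

\paragraph*{Time-sensitive energy costs}
The \emph{weather regime} $X=(X_1,\dots,X_T)$ is a finite Markov chain whose transition probabilities may vary with time. States of probability zero are ignored. Running $k$ machines in slot $t$ costs $c_t(k)$, where $c_t$ is convex on $\{0,\dots,M\}$ and $c_t(0)=0$. The main example is
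\[
c_t(k)=B_t\,(k-g_t)^+,
\]
with brown price $B_t\ge0$ and green supply $g_t\ge0$.

The function $c_t$ is random. Given the whole chain $X$, the functions $c_1,\dots,c_T$ are independent, and $c_t$ has a finitely supported distribution that depends only on $t$ and $X_t$. We call these distributions the \emph{cost law}. The scheduler knows the law of $X$ and the cost law. In slot $t$ it first sees $\omega_t=(X_t,c_t)$, then receives the new jobs, and then chooses which tasks to run. Let $\F_t$ be the $\sigma$-field generated by $\omega_1,\dots,\omega_t$.

\paragraph*{Objective}
If $\omega_t=\omega=(x,c)$, running a set $S$ in slot $t$ yields
\begin{equation}\label{eq:f}
f_t(S;\omega)=\sum_{i\in S}v_i(t)-c(|S|).
\end{equation}
We set $f_t(S;\omega)=-\infty$ if $S$ is infeasible in that slot. The goal is to maximize the expected total net profit. We do not assume that brown energy is profitable.

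This model differs from that of~\cite{WangZYL15} in two restrictions on jobs, and neither can simply be dropped. First, a job need not be placed on arrival. If it had to be, consider one job that earns $1$ in a green slot and $0$ otherwise, with each slot green independently with probability $1/T$. The scheduler would earn about $2/T$ at best, against at least $1-1/e$ offline. Second, we exclude non-preemptive jobs of different lengths, for which no constant ratio exists even with free energy~\cite{LiptonT94}.

\subsection{Related work}

GreenSlot~\cite{Goiri11} schedules batch jobs heuristically from a solar forecast. Ghamkhari and Mohsenian-Rad~\cite{GhamkhariR13} maximize profit under a stochastic workload. Competitive algorithms for carbon-aware load shifting, such as~\cite{Lechowicz23}, treat a known amount of work under adversarial prices, and their ratios depend on the price range.

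With one task and independent slots, our problem is the prophet inequality, whose tight factor is $2$~\cite{KrengelS78}. View tasks as items and slots as buyers. The factor $2$ extends to matchings~\cite{AlaeiHL12} and to XOS valuations, which are maxima of additive functions~\cite{FeldmanGL15}. These results need the set of items in advance, because prices or probabilities are computed from an optimal allocation of the whole instance. Uncertain supply is studied in~\cite{TruongW19,Alijani20,Kessel21}, in each case with a stochastic model of the supply. We know of no earlier tight prophet inequality in which items arrive adversarially.

Jia et al.~\cite{Jia23} study one resource under Markovian demand. The closest algorithm to ours is due to Jiang~\cite{Jiang23}. For a known inventory and Markovian demand, he computes state-dependent bid prices by backward induction. When each request uses one resource, they earn half as much as the best \emph{online} policy. Similar recursions appear in~\cite{RusST20}. We borrow this backward induction. Our contribution is to carry it out one item at a time, with no knowledge of later items, and to show that the result is exactly optimal against the \emph{offline} optimum.

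Fixing dual increments in arrival order is inspired by the local-ratio matching algorithm of Paz and Schwartzman~\cite{PazS17}. Our one-job lower bound combines two standard devices, a martingale and a final long shot (see~\cite{HillK92}). The extensions use the greedy algorithm for submodular welfare~\cite{LehmannLN06} and the cost-scaled greedy rule of~\cite{NikolakakiET21}.

\section{Online Algorithms}

A workload is \emph{oblivious} if it is fixed in advance. It is \emph{adaptive} if the jobs released in slot $t$ may be any function of $\omega_1,\dots,\omega_t$. Against a deterministic algorithm, this includes reacting to the algorithm's past decisions. Randomized workloads are handled by conditioning on the adversary's coins.

\begin{definition}[Competitive ratio]
Let $\OPT$ be the largest net profit of any schedule for the realized jobs and costs. An online algorithm with net profit $\ALG$ is $k$-competitive on a class of workloads if $\E[\OPT]\le k\,\E[\ALG]$ for each workload in the class. The \emph{optimal ratio of $X$} is the infimum of all $k$ such that, for every $M$ and every cost law, some randomized online algorithm is $k$-competitive.
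\end{definition}

For a slot $u$ and a regime $y$, put
\[
\ell_t^{u,y}=\Pr[X_u=y\mid X_t],\qquad t\le u.
\]
By the Markov property, this is a martingale in $t$ with respect to $(\F_t)$. Define
\begin{align}
\lambda(X)&=\max_{u\ge2,\;y}\ \frac{\E\big[\max_{1\le t<u}\ell_t^{u,y}\big]}{\Pr[X_u=y]},\label{eq:lam}\\
\bar\lambda(X)&=\max_{r<u,\;x,\;y}\ \frac{\E\big[\max_{r\le t<u}\ell_t^{u,y}\mid X_r=x\big]}{\Pr[X_u=y\mid X_r=x]}.\label{eq:lambar}
\end{align}
Only positive denominators are considered. Thus $\lambda$ measures how far the estimated chance of a future regime is expected to rise, at its peak, above its prior value. We have $1\le\lambda\le\bar\lambda$, and both equal $1$ if the regimes are independent.

\subsection{A lower bound from a single job}

\begin{theorem}\label{thm:lower}
For every chain $X$, the optimal ratio is at least $1+\lambda(X)$ on oblivious workloads and at least $1+\bar\lambda(X)$ on adaptive workloads. Both bounds hold with one machine, a constant brown price and at most one task. In the oblivious case the task may be announced in advance.
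\end{theorem}

\begin{IEEEproof}
Let $(u,y)$ attain the maximum in~\eqref{eq:lam}, let $p=\Pr[X_u=y]$, and fix $0<\varepsilon<1$. The task has window $[1,u]$ and pays $1$. The brown price is $1$, so running the task in a slot with green supply $g_t\in[0,1]$ earns $g_t$. Let $\xi$ be an independent coin that is $1$ with probability $\varepsilon$ and $0$ otherwise. Set
\[
g_t=\varepsilon\,\ell_t^{u,y}\quad(t<u),\qquad g_u=\xi\cdot\one\{X_u=y\},
\]
and $g_t=0$ for $t>u$. Then $g_1,\dots,g_u$ is a nonnegative martingale with mean $\varepsilon p$. By optional stopping, every online algorithm has $\E[\ALG]\le\varepsilon p$.

An offline schedule can use slot $u$ when $\xi=1$ and the best earlier slot when $\xi=0$. Hence
\[
\E[\OPT]\ge\varepsilon p+(1-\varepsilon)\,\varepsilon p\,\lambda(X).
\]
Letting $\varepsilon\to0$ gives the first bound.

For the second, let $(r,u,x,y)$ attain the maximum in~\eqref{eq:lambar}. Release the task, with window $[r,u]$, only if $X_r=x$. The same calculation applies conditionally on this event, and all profits are zero outside it.
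\end{IEEEproof}

\subsection{Deterministic algorithm Price-Fit}

Each task $i$ will have a \emph{price} $\pi_{it}(x)$ for every slot $t\ge r_i$ and regime $x$. Prices are internal to the scheduler and are not charged to anyone. For $\omega=(x,c)$ and a set $A$ of tasks released by slot $t$, define the \emph{surplus}
\begin{equation}\label{eq:h}
h_{t,\omega}(A)=\max_{S\subseteq A}\Big\{f_t(S;\omega)-\sum_{i\in S}\pi_{it}(x)\Big\}.
\end{equation}
The \emph{share} of task $i$ is its marginal surplus over all earlier tasks, including those already run:
\begin{equation}\label{eq:delta}
\delta_{it}(\omega)=h_{t,\omega}([i])-h_{t,\omega}([i-1]).
\end{equation}
Its price is the expected sum of its later shares. That is, $\pi_{iT}=0$ and
\begin{equation}\label{eq:pi}
\pi_{it}(x)=\E\big[\delta_{i,t+1}(\omega_{t+1})+\pi_{i,t+1}(X_{t+1})\mid X_t=x\big],
\end{equation}
where the tables on the right are treated as fixed functions. The definition is not circular. The share $\delta_{it}$ needs only $\pi_{1t},\dots,\pi_{it}$, and $\pi_{it}$ needs only the tables of task $i$ for slot $t+1$.

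\begin{algorithm}
\caption{Price-Fit, in slot $s$}
\begin{algorithmic}[1]
\STATE Observe $\omega_s$.
\FOR{each newly released task $i$, in order}
\FOR{$t=T$ down to $s$}
\STATE compute $\pi_{it}(x)$ for every $x$ by~\eqref{eq:pi};
\STATE compute $\delta_{it}(\omega)$ for every $\omega$ by~\eqref{eq:delta}.
\ENDFOR
\ENDFOR
\STATE Let $A_s$ be the set of released tasks not yet run.
\STATE Run a set $S_s\subseteq A_s$ that attains $h_{s,\omega_s}(A_s)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every chain $X$, every cost law and every $M$, Price-Fit is $(1+\lambda(X))$-competitive on oblivious workloads and $(1+\bar\lambda(X))$-competitive on adaptive workloads. In both cases it earns, in expectation, at least half as much as any policy that knows the workload (or the adversary's strategy) in advance but sees $\omega_t$ only in slot $t$. It uses a number of arithmetic operations polynomial in $M$, $T$, the number of tasks and the size of the weather model.
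\end{theorem}

The proof uses three lemmas. The first says that waiting tasks are substitutes for one another.

\begin{lemma}\label{lem:sub}
For any prices, $h=h_{t,\omega}$ is monotone and submodular, $h(\emptyset)=0$, and a maximizer in~\eqref{eq:h} can be found greedily. Consequently $\delta_{it}(\omega)\ge0$, and
\begin{equation}\label{eq:core}
h(A)\ge\sum_{i\in A}\delta_{it}(\omega)
\end{equation}
for every set $A$ of tasks released by slot $t$. Equality holds when $A$ contains all of them.
\end{lemma}

\begin{IEEEproof}
Consider the sets of tasks whose windows contain $t$ and that include at most $m_j$ tasks of each job $j$. They are the independent sets of a partition matroid, whose rank function we call $\mathrm{rk}$. Tasks whose windows miss $t$ may be ignored. Put $z_i=v_i(t)-\pi_{it}(x)$ and $\gamma_k=c(k)-c(k-1)$. By convexity, $\gamma_1\le\dots\le\gamma_M$.

Let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the values in a greedy basis of $A$. Its first $k$ elements form a heaviest independent $k$-subset of $A$, and $z_{(k)}-\gamma_k$ is nonincreasing in $k$. So, with $N(\theta)=|\{k:\gamma_k\le\theta\}|$,
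\begin{align*}
h(A)&=\sum_{k\le\min\{M,\mathrm{rk}(A)\}}(z_{(k)}-\gamma_k)^+\\
&=\int_{-\infty}^{\infty}\min\big\{\mathrm{rk}(\{i\in A:z_i>\theta\}),\,N(\theta)\big\}\,d\theta .
\end{align*}
The second equality holds because the integrand counts the indices $k$ with $\gamma_k\le\theta<z_{(k)}$. For each $\theta$, the integrand is a matroid rank function of $A$. Hence $h$ is monotone and submodular.

Finally,
\[
h(A)=\sum_{i\in A}\big(h(A\cap[i])-h(A\cap[i-1])\big).
\]
By submodularity, the term of $i$ is at least $\delta_{it}(\omega)$. It equals $\delta_{it}(\omega)$ when $A$ is an initial segment of the tasks.
\end{IEEEproof}

The second lemma does the accounting. We state it for general \emph{periods} and constants $a,b$ so that it can be reused. For now a period is a slot and $a=b=1$. We write $\delta_{it}$ and $\pi_{it}$ for realized values, and $\pi_t(S)=\sum_{i\in S}\pi_{it}$.

\begin{lemma}\label{lem:account}
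Let the releases and the algorithm's decisions be adapted to a filtration $(\F_t)$ indexed by periods. Suppose each task $i$ has $\F_t$-measurable shares $\delta_{it}\ge0$ that vanish before the period of its release. Suppose that, from that period on, its prices satisfy
\begin{equation}\label{eq:mart}
\pi_{it}=\E\Big[\sum_{u>t}\delta_{iu}\;\Big|\;\F_t\Big].
\end{equation}
Let $A_t$ consist of the tasks released in or before period $t$ that the algorithm has not run in earlier periods. Assume that, for constants $a,b\ge0$, the following hold in every period.
\begin{itemize}
\item[(A)] The algorithm runs a set $S_t$ and earns at least $\pi_t(S_t)+\sum_{i\in A_t}\delta_{it}$.
\item[(B)] Every feasible way of running any set $S$ earns at most $a\,\pi_t(S)+b\sum_i\delta_{it}$.
\end{itemize}
Put $\Gamma=\E\sum_{i,t}\delta_{it}$. Then $\E[\ALG]\ge\Gamma$, every adapted schedule earns at most $(a+b)\Gamma$ in expectation, and
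\begin{equation}\label{eq:opt}
\E[\OPT]\le b\,\Gamma+a\sum_i\E[\pi_i^*].
\end{equation}
Here $\pi_i^*$ is the largest realized price of task $i$, or $0$ if there is no $i$-th task.
\end{lemma}

\begin{IEEEproof}
Take any adapted schedule. Let $\sigma_i$ be the period in which it runs task $i$. If it never does, put $\sigma_i=\infty$ and $\pi_{i\infty}=0$. The event $\{\sigma_i=t\}$ is in $\F_t$ and implies that $i$ has been released. Multiplying~\eqref{eq:mart} by its indicator, taking expectations and summing over $t$ gives
\begin{equation}\label{eq:stop}
\E[\pi_{i\sigma_i}]=\E\sum_{u>\sigma_i}\delta_{iu}.
\end{equation}

For the algorithm's own schedule, a released task $i$ lies in $A_t$ exactly when $t\le\sigma_i$. By (A) and~\eqref{eq:stop},
\[
\E[\ALG]\ge\sum_i\E\Big[\pi_{i\sigma_i}+\sum_{t\le\sigma_i}\delta_{it}\Big]=\Gamma .
\]

By (B), any schedule, adapted or not, earns at most $a\sum_i\pi_{i\sigma_i}+b\sum_{i,t}\delta_{it}$. For an adapted schedule, \eqref{eq:stop} bounds the expectation of this by $(a+b)\Gamma$. For the offline optimum, use $\pi_{i\sigma_i}\le\pi_i^*$.
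\end{IEEEproof}

It remains to bound how much foresight about the weather can gain from the prices.

\begin{lemma}\label{lem:max}
Suppose that, from the release of task $i$ on, each share $\delta_{iu}$ is a nonnegative function of $\omega_u$ that is fixed at that release, and that prices are given by~\eqref{eq:pi}. Then~\eqref{eq:mart} holds. Moreover $\E[\pi_i^*]\le\lambda(X)\,\E\sum_u\delta_{iu}$ on oblivious workloads. On adaptive workloads the same holds with $\bar\lambda(X)$.
\end{lemma}

\begin{IEEEproof}
On the event $\{r_i\le t\}$, the tables of task $i$ are determined by $\F_t$. The law of $\omega_{t+1},\dots,\omega_T$ given $\F_t$ depends only on $X_t$. Unrolling~\eqref{eq:pi} therefore gives~\eqref{eq:mart}.

Let $w_{uy}\ge0$ be the average of $\delta_{iu}(y,c)$ over the cost law of slot $u$ in regime $y$. Then $\pi_{it}=\sum_{u>t}\sum_yw_{uy}\ell_t^{u,y}$, and so
\begin{equation}\label{eq:peak}
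\pi_i^*\le\sum_{u>r_i}\sum_y w_{uy}\max_{r_i\le t<u}\ell_t^{u,y}.
\end{equation}
On an oblivious workload, $r_i$ and the $w_{uy}$ are constants. By~\eqref{eq:lam},
\[
\E[\pi_i^*]\le\lambda\sum_{u>r_i}\sum_yw_{uy}\Pr[X_u=y]\le\lambda\,\E\sum_u\delta_{iu}.
\]

On an adaptive workload, condition on a history $\omega_1,\dots,\omega_r$ for which $r_i=r$ and $X_r=x$. The $w_{uy}$ are again constants, and the chain continues from $x$. Terms with $\Pr[X_u=y\mid X_r=x]=0$ vanish in~\eqref{eq:peak}. Apply~\eqref{eq:lambar} to the other terms, and then average over histories.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
In slot $t$, Price-Fit earns $\pi_t(S_t)+h_{t,\omega_t}(A_t)$. So (A) follows from~\eqref{eq:core}. If $[n]$ is the set of tasks released by slot $t$, then every $S\subseteq[n]$ satisfies
\[
f_t(S;\omega_t)-\pi_t(S)\le h_{t,\omega_t}([n])=\sum_{i\le n}\delta_{it}.
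\]
This is (B) with $a=b=1$. Lemmas~\ref{lem:account} and~\ref{lem:max} now give
\[
\E[\OPT]\le(1+\lambda)\Gamma\le(1+\lambda)\,\E[\ALG],
\]
with $\bar\lambda$ in place of $\lambda$ for adaptive workloads.

A policy that knows the workload but not the weather is adapted once its coins are fixed. It therefore earns at most $2\Gamma\le2\,\E[\ALG]$. The bound on the number of operations follows from the greedy evaluation in Lemma~\ref{lem:sub}.
\end{IEEEproof}

Together, Theorems~\ref{thm:lower} and~\ref{thm:main} give the following.

\begin{corollary}
The optimal ratio of every chain $X$ is exactly $1+\lambda(X)$ on oblivious workloads and exactly $1+\bar\lambda(X)$ on adaptive workloads. These values are the same for deterministic and randomized algorithms, and the same for one task as for arbitrary workloads. For independent slots both equal $2$.
\end{corollary}

The form~\eqref{eq:f} of the profit was used only in Lemma~\ref{lem:sub}. Consider \emph{general slot profits}: $c_t$ is now just a random label, $f_t(\cdot\,;\omega)$ is a set function with $f_t(\emptyset;\omega)=0$, and the release of task $i$ reveals $f_t(S;\omega)$ for all $S\subseteq[i]$, $t\ge r_i$ and $\omega$.

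\begin{corollary}\label{cor:gs}
The profit guarantees of Theorem~\ref{thm:main} hold for general slot profits that are gross substitutes (M$^\natural$-concave). In particular, the factor-$2$ prophet inequality for independent gross-substitutes buyers, and hence for weighted bipartite matching, holds when an adaptive adversary releases the items online.
\end{corollary}

\begin{IEEEproof}
M$^\natural$-concave set functions are submodular, and they are closed under subtracting an additive function and under supremal convolution~\cite{Murota03}. The function~\eqref{eq:h} is the convolution of $f_t-\pi_t$ with the zero function, so it is submodular. It is monotone by definition. Thus~\eqref{eq:core} holds, and the rest of the proof is unchanged.
\end{IEEEproof}

\subsection{On forecasts and more general jobs}

The schedulers of~\cite{Goiri11,WangZYL15} can predict green energy over a limited window. To model this, divide time into \emph{rounds} of $H$ slots, the last of which may be shorter. Under an \emph{$H$-slot forecast}, all $\omega_t$ of a round are revealed at its start. Jobs still arrive slot by slot. Define
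\[
\lambda_H(X)=\max_{1\le k<T/H,\;y}\ \frac{\E\big[\max_{1\le l\le k}\ell_{lH}^{\,kH+1,\,y}\big]}{\Pr[X_{kH+1}=y]},
\]
with $\lambda_H=0$ if $H\ge T$. Note that $\lambda_1=\lambda$.

\begin{theorem}\label{thm:forecast}
Under an $H$-slot forecast, the optimal ratio of $X$ on oblivious workloads lies between $1+\lambda_H(X)$ and $2+\lambda_H(X)$. The lower bound holds for one known task. The upper bound is achieved by a deterministic algorithm, whose tables may have size exponential in $H$.
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} We may assume $H<T$. Let $(k,y)$ attain $\lambda_H$ and put $u=kH+1$. Use the instance of Theorem~\ref{thm:lower}, but set $g_t=0$ unless $t\in\{H,2H,\dots,kH,u\}$. Each of the first $k+1$ rounds contains exactly one of these slots. Their supplies form a martingale with respect to the information revealed round by round. The calculation of Theorem~\ref{thm:lower} then gives $1+\lambda_H$.

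\emph{Algorithm.} Let $\Omega$ denote a possible list of outcomes of a round. Task $i$ has a share $\delta_{ik}(\Omega)$ for each round $k$, starting with the round of its release. Its price in round $k$ is the expected sum of its shares in later rounds given the last regime of round $k$. This regime is part of $\Omega$. For a slot $t$ of round $k$, let $h_t$ be the surplus~\eqref{eq:h} under $\Omega$ and these prices. A task released after slot $t$ adds nothing to $h_t$.

For every pair $(k,\Omega)$, keep one set $G_t$ for each slot $t$ of the round, initially empty. When task $i$ arrives, process the rounds backwards. For each $(k,\Omega)$, choose the slot $t\ge r_i$ of round $k$ that maximizes $h_t(G_t\cup\{i\})-h_t(G_t)$. Let $\delta_{ik}(\Omega)$ be this gain, and insert $i$ into $G_t$.

When slot $t$ comes, its set $G_t$ for the realized $\Omega$ is final. Among the tasks of $G_t$ not yet run, run a subset of maximum surplus.

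\emph{Analysis.} We apply Lemma~\ref{lem:account} with rounds as periods. The sets $G_t$ of round $k$ partition the tasks released by its end. So the algorithm's surplus in the round is $\sum_th_t(G_t\cap A_k)$. As in~\eqref{eq:core}, submodularity makes this at least $\sum_{i\in A_k}\delta_{ik}$. This is (A).

Now let disjoint feasible sets $O_t$ be run in the slots of the round. For $i\in O_t\setminus G_t$, the gain from adding $i$ to the final $G_t$ is at most its gain there on arrival, which is at most $\delta_{ik}$. Hence the surplus of the sets $O_t$ is at most
\[
\sum_th_t(G_t\cup O_t)\le\sum_th_t(G_t)+\sum_i\delta_{ik}=2\sum_i\delta_{ik}.
\]
This is (B) with $a=1$ and $b=2$.

Finally, let $w_{ky}$ be the expected share of task $i$ in round $k+1$ given $X_{kH+1}=y$. Its price in round $l$ is then $\sum_{k\ge l}\sum_yw_{ky}\,\ell_{lH}^{\,kH+1,y}$. Bounding each term by its maximum over $l\le k$, as in~\eqref{eq:peak}, gives $\E[\pi_i^*]\le\lambda_H\,\E\sum_k\delta_{ik}$. Inequality~\eqref{eq:opt} completes the proof.
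\end{IEEEproof}

A sliding window of $H$ slots reveals at least as much, so the upper bound applies to it too.

With forecasts, some additive loss is unavoidable. Take $H=T=2$, so that $1+\lambda_H=1$, and consider the two-slot instance of~\cite{WangZYL15} with one machine and slot profits $1/2$ and $1$. Suppose a task with window $[1,2]$ is run early with probability $p$. If nothing else arrives, the ratio is at least $1/(1-p/2)$. If a second task arrives in slot $2$, it is at least $(3/2)/(1+p/2)$. One of these is at least $5/4$.

The next two theorems describe what happens when tasks are not substitutes. Both concern the model without forecasts, and both are proved in the Appendix.

\begin{theorem}\label{thm:width}
Deterministic algorithms achieve the following ratios on oblivious workloads, and the same ratios with $\bar\lambda$ in place of $\lambda$ on adaptive workloads.
\begin{enumerate}
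\item The ratio $3+\lambda(X)$, if each job $i$ needs $q_i\le M$ machines simultaneously for one slot and pays $v_i(t)$.
\item The ratio $\big(1+\sqrt{\lambda(X)}\big)^2$, for general slot profits that are monotone and submodular.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:conflict}
Suppose each arriving unit job may list, for every slot, earlier jobs that it cannot run with in that slot. Then, for infinitely many $n$, no randomized algorithm has a ratio below $\frac14\sqrt{\log_2n}$ on oblivious workloads of $n$ jobs. This holds even with free energy and $n$ machines.
\end{theorem}

In Theorem~\ref{thm:conflict}, the best profit that a slot can make from a set of jobs is an XOS function of that set. So the factor $2$ of~\cite{FeldmanGL15} for XOS buyers does not survive online arrival of the items, although it does for gross substitutes (Corollary~\ref{cor:gs}).

\section{Performance Evaluation}

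The ratios above depend only on the weather chain, so we evaluate them analytically rather than on traces. For $1\le k<T$, let $d(k)$ be the maximum, over $u>k$ and $y$, of the total variation distance between the law of $X_{u-k}$ given $X_u=y$ and its unconditional law. Put $d(k)=0$ for $k\ge T$. The sum $D=\sum_{k\ge1}d(k)$ measures, in slots, how long the weather remembers its past.

\begin{theorem}\label{thm:eval}
On oblivious workloads of unit tasks, the following hold.
\begin{enumerate}
\item If every possible regime has probability at least $\mu$ in its slot, Price-Fit is $(2+\ln(1/\mu))$-competitive.
\item Price-Fit is $(2+D)$-competitive. With an $H$-slot forecast, the algorithm of Theorem~\ref{thm:forecast} is $(4+D/H)$-competitive.
\item Let $X$ be stationary on two regimes, switching with probability $(1-s)/2$ per slot, where $0\le s<1$. The optimal ratio is at most $2+\frac{s(1+s)}{2+s}$, and it tends to this value as $T\to\infty$.
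\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix $(u,y)$, and put $p=\Pr[X_u=y]$ and $L_t=\ell_t^{u,y}/p$. Then $L_t$ is a martingale with mean $1$ and values in $[0,1/p]$.

1) Doob's inequality gives $\Pr[\max_tL_t\ge\theta]\le1/\theta$. Hence $\E\max_tL_t\le1+\int_1^{1/p}d\theta/\theta\le1+\ln(1/\mu)$.

2) By Bayes' rule, $L_t$ is the density of the law of $X_t$ given $X_u=y$ with respect to its unconditional law. So $\E(L_t-1)^+$ is the total variation distance between these laws, and it is at most $d(u-t)$. Since $\max_tL_t\le1+\sum_t(L_t-1)^+$, we obtain
\[
\lambda\le1+D,\qquad \lambda_H\le1+\sum_{l\ge0}d(lH+1).
\]
The process $(L_t-1)^+$ is a submartingale, so $d$ is nonincreasing. The last sum is therefore at most $d(1)+D/H\le1+D/H$.

3) Here $L_t=1+s^{u-t}$ if $X_t=y$, and $L_t=1-s^{u-t}$ otherwise. Extend the stationary chain to all integer times, and let $K$ be the least $k\ge1$ with $X_{u-k}=y$. Then $\max_{1\le t<u}L_t\le1+s^K$, with equality when $K<u$. We have $\Pr[K=1]=\frac12$, and $\Pr[K=k]=\frac{1-s}{4}\big(\frac{1+s}{2}\big)^{k-2}$ for $k\ge2$. Summing gives $\E[s^K]=s(1+s)/(2+s)$. The limit follows because $\Pr[K\ge u]\to0$ as $u\to\infty$.
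\end{IEEEproof}

For example, with sunny and cloudy spells of equal mean length, the limiting ratio is $2$ at $s=0$, $2.3$ at $s=0.5$ and about $2.59$ at $s=0.9$. It stays below $8/3$ however long the spells last, and whatever the prices and the workload are.

\section{Conclusions}

For deferrable unit tasks with convex energy costs, and for every known and observable finite Markov weather chain, an adversarial online workload has the same optimal competitive ratio as a single job. One deterministic algorithm attains this ratio, so randomization cannot improve it. Optimality here is for each chain, in the worst case over cost laws; a particular tariff may allow a smaller ratio. We have not determined the exact ratio with forecasts, with jobs of different widths, or with submodular slot profits. Learning the weather model from traces also remains open.

\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}

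\subsection{Jobs of Different Widths and Submodular Profits}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:width}]
In both parts we keep the recursion~\eqref{eq:pi} and change only the shares and the set that is run. Each share is still a nonnegative function of $\omega$ fixed at release. By Lemmas~\ref{lem:account} and~\ref{lem:max}, conditions (A) and (B) then give the ratio $b+a\lambda$, or $b+a\bar\lambda$ on adaptive workloads. Fix $t$ and $\omega=(x,c)$.

\emph{1) Different widths.} Treat each job as one task, and ignore jobs whose windows miss $t$. Put $z_i=v_i(t)-\pi_{it}(x)$, $\gamma_k=c(k)-c(k-1)$ and $q(S)=\sum_{i\in S}q_i$. A set $S$ with $q(S)\le M$ has surplus $\sum_{i\in S}z_i-c(q(S))$. Let $h(A)$ be the largest surplus of such a subset of $A$.

We approximate $h$ using two functions. The first is
\[
U(A)=\max_{i\in A}\,(z_i-c(q_i))^+,\qquad U(\emptyset)=0.
\]
For the second, call job $i$ \emph{regular} if $z_i/q_i\ge\gamma_{q_i}$. Cut each regular job $i\in A$ into $q_i$ pieces of value $z_i/q_i$. Let $F(A)$ be the largest surplus of a set of at most $M$ pieces, each using one machine. As in Lemma~\ref{lem:sub},
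\[
F(A)=\int_{-\infty}^{\infty}\min\{q(A\cap R_\theta),\,N(\theta)\}\,d\theta,
\]
where $R_\theta$ is the set of regular jobs with $z_i/q_i>\theta$. Both $U$ and $F$ are monotone and submodular, and hence so is $\hat h=(U+F)/3$.

We first show that $h\le3\hat h$. Let $S\ne\emptyset$ attain $h(A)$, let $Q=q(S)$, and let $e$ be a widest job of $S$. Any other $i\in S$ has $Q-q_i\ge q_e\ge q_i$. Dropping $i$ does not raise the surplus, so
\[
z_i\ge c(Q)-c(Q-q_i)\ge q_i\gamma_{q_i}.
\]
Thus every job of $S\setminus\{e\}$ is regular. Convexity gives $c(Q)\ge c(q_e)+c(Q-q_e)$, so $h(A)\le U(A)+F(A)$.

Next we find a feasible subset of $A$ with surplus at least $\hat h(A)$. The value $F(A)$ is attained by taking pieces in order of decreasing value, keeping the pieces of each job together. This selects a set $P$ of whole jobs, and possibly $k<q_i$ pieces of one more regular job $i$. Those pieces contribute
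\[
\sum_{l=1}^k\Big(\frac{z_i}{q_i}-\gamma_{q(P)+l}\Big)\le\sum_{l=1}^{q_i}\Big(\frac{z_i}{q_i}-\gamma_l\Big)\le U(A).
\]
The first inequality holds because $\gamma$ is nondecreasing and, by regularity, each term of the second sum is nonnegative. So $U(A)+F(A)$ is at most the surplus of $P$ plus $2U(A)$. The best of $P$, a single job and the empty set therefore has surplus at least $\hat h(A)$.

Use the shares $\hat h([i])-\hat h([i-1])$, and run the subset just described for $A=A_t$. Condition (A) follows from the submodularity of $\hat h$, as in~\eqref{eq:core}. Condition (B) holds with $a=1$ and $b=3$, since $h\le3\hat h$.

\emph{2) Submodular profits.} Write $f=f_t(\cdot\,;\omega)$ and fix $\kappa>1$. For each pair $(t,\omega)$, keep a set $G$, initially empty. When task $i$ is processed, let $\Delta_i=f(G\cup\{i\})-f(G)$. If $\Delta_i\ge\kappa\,\pi_{it}(x)$, insert $i$ into $G$ and give it the share
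\[
\Delta_i-\pi_{it}(x)\ge(1-1/\kappa)\Delta_i.
\]
Otherwise its share is $0$. In slot $t$, run $G\cap A_t$ for the realized $\omega$.

Submodularity gives $f(G\cap A_t)\ge\sum_{i\in G\cap A_t}\Delta_i$, which is (A). For any set $S$ of released tasks,
\[
f(S)\le f(G)+\sum_{i\in S\setminus G}\Delta_i\le\frac{\kappa}{\kappa-1}\sum_i\delta_{it}+\kappa\,\pi_t(S).
\]
This is (B) with $a=\kappa$ and $b=\kappa/(\kappa-1)$. Taking $\kappa=1+1/\sqrt\lambda$ gives $b+a\lambda=(1+\sqrt\lambda)^2$. For adaptive workloads, use $\bar\lambda$ instead.
\end{IEEEproof}

\subsection{Hardness with Conflicts}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conflict}]
We give a distribution over workloads on which every deterministic algorithm does badly. The claim for randomized algorithms follows by averaging.

\emph{The workload.} Fix $K\ge2$. Take a complete $2^K$-ary tree with leaves on level $1$ and the root on level $K$. It has $n=2^{K(K-1)}$ leaves. Each node is a time slot, and the slots occur in post-order. Each leaf releases one unit job in its own slot, with the root's slot as deadline. The job pays $2^{k-1}$ in the slot of its level-$k$ ancestor, where the leaf is its own level-$1$ ancestor. It pays $0$ in all other slots.

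Mark each non-root node independently with probability $1/2$. A job is \emph{good} for its level-$k$ ancestor if its ancestors on levels $1,\dots,k-1$ are all marked. Otherwise it is \emph{bad} for that ancestor. In the slot of a node $w$, two jobs below different children of $w$ conflict exactly when the earlier one is bad for $w$. There are no other conflicts.

The conflicts that a job declares on arrival depend only on marks of nodes that precede its leaf. Hence the algorithm's decision in any slot depends only on marks of nodes that precede that slot.

\emph{The offline profit.} Run each job at the highest ancestor for which it is good. Good jobs never conflict, so this is feasible. That ancestor has level $k<K$ with probability $2^{-k}$, and level $K$ with probability $2^{-(K-1)}$. Hence $\E[\OPT]\ge n(K+1)/2$.

\emph{The online profit.} Fix a job. Let $Y_k=2^{k-1}$ if the job is good for its level-$k$ ancestor, and $Y_k=0$ otherwise. Let $\mathcal H_k$ be generated by the marks of the nodes preceding that ancestor. Then $Y_k$ is $\mathcal H_k$-measurable, and the ancestor's own mark is independent of $\mathcal H_k$. So $(Y_k)$ is a nonnegative martingale with $Y_1=1$. Whether the algorithm runs the job at its level-$k$ ancestor is determined by $\mathcal H_k$. By optional stopping, the expected payment from running this job where it is good is at most $1$. All jobs together contribute at most $n$ in this way.

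Two jobs that are bad for $w$ and lie below different children of $w$ conflict. So the bad jobs run in slot $w$ all lie below one child, and they form at most a $2^{-K}$ fraction of the jobs below $w$. The total payment from bad jobs is therefore at most $\sum_{k=2}^K2^{k-1}\cdot2^{-K}n\le n$.

Thus $\E[\ALG]\le2n$, and the ratio is at least $(K+1)/4\ge\frac14\sqrt{\log_2n}$.
\end{IEEEproof}

\end{document}
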